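# Period Doubling and Chaos in the State Evolution of Convex Generalized Linear Models (or: When Message Passing Misses Kabashima's Fixed Point)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima's replica formula for a convex generalized linear model is a fixed point of the state evolution of two-layer vector approximate message passing (MLVAMP). We ask whether state evolution reaches that fixed point. It need not, even for perfectly conditioned matrices, and we determine the cost for sparse recovery. On basis pursuit with aspect ratio $\alpha$, the recursion attains the Donoho–Tanner threshold when $\alpha>\alpha_c\approx0.309$ and falls strictly short of it when $\alpha<\alpha_c$. As $\alpha\to0$, the largest density it recovers is $(2/\pi+o(1))\alpha^3$, whereas basis pursuit recovers densities up to about $\alpha/(2\log(1/\alpha))$. The cause is an oscillation of period two, which persists for the noisy LASSO. For the support vector classifier with label noise, state evolution at large $\alpha$ is a perturbation of the Ricker map. At high noise it is chaotic, for every spectrum.

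## 1 Introduction

### 1.1 Background and motivation

Consider a teacher vector $\mathbf x_0\in\mathbb R^N$, a rotationally invariant matrix $\mathbf F\in\mathbb R^{M\times N}$ and labels $\mathbf y=\varphi(\mathbf F\mathbf x_0,\boldsymbol\omega_0)$. The student computes

$$\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \{g(\mathbf F\mathbf x,\mathbf y)+f(\mathbf x)\},\tag{1}$$

where $f$ and $g$ are convex and separable, and $M,N\to\infty$ with $M/N=\alpha$.

Gerbelot, Abbara and Krzakala [GAK] derive the replica formula of [Kab08] for $\hat{\mathbf x}$ by following 2-layer MLVAMP to its fixed point. Their convergence result, Lemma 3 of [GAK], needs a large ridge penalty. Their Figure 5 shows an $\ell_1$-penalized problem on which the algorithm converges at $\alpha=1$ and fails at $\alpha=0.2$. They attribute the failure to ill-conditioning.

This leaves a basic question open. In the large system limit, MLVAMP is described by a deterministic recursion on a few scalars, its state evolution. Does convexity make this recursion converge? If not, what does it do, and how much performance is lost?

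### 1.2 Main contributions

- For basis pursuit, we reduce exact recovery to the cycles of period at most two of an explicit scalar map (Theorem 1).
- We find the critical ratio $\alpha_c$ below which the Donoho–Tanner threshold is lost, and the sharp threshold $(2/\pi)\alpha^3$ at small $\alpha$ (Theorem 2). For $k$ nonzero entries, this means $M\approx(\pi kN^2/2)^{1/3}$ measurements in place of $2k\log(N/k)$.
- We show that the failure persists for the noisy LASSO with row-orthogonal matrices, so it does not require ill-conditioning (Theorem 3).
- We prove that the state evolution of a strongly convex support vector classifier can be chaotic (Theorem 4). With other strongly convex losses, it can approximate essentially any interval map with a single fixed point (Proposition 1).

All our theorems concern the deterministic recursion, without damping. Thus $N\to\infty$ is taken before the number of iterations grows.

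### 1.3 Related work

State evolution for VAMP and MLVAMP was established, under regularity conditions, in [RSF19, FRS18]. We use the form given in [TK22] and in Appendix E of [GAK]. The recursion converges for Bayes-optimal VAMP in the linear model [Tak22].

Analyses of convex estimators usually avoid the self-tuned dynamics. Some take the threshold proportional to the noise level, a rule that attains the Donoho–Tanner curve [DMM09, BM12]. Others start at the fixed point of the recursion [GAK20, LS23]. Fletcher et al. [FSRS16] study the means and the precisions separately. The self-tuned threshold below is the VAMP counterpart of the rules AMP.A and AMP.0 of [DMM10].

Known failures of message passing come from matrices outside the intended ensemble [CKZ14, RSFS19], or from the de Almeida–Thouless instability, in which the iterates can keep moving while their statistics settle [TK22]. Here the statistics themselves fail to settle. Damping is common in practice, but we know of no earlier determination of the undamped recovery threshold, and of no proof of chaos in the state evolution of a convex problem.

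Our dynamical tools are classical: the Ricker map [Ric54, May76], interval coverings [LY75], their persistence under multidimensional perturbations [Zgl99], and a theorem of Block and Franke [BF83]. Proposition 1 is in the spirit of results on chaos in Newton's method [SU84].

## 2 Background on MLVAMP

Algorithm 1 of [GAK] cycles through four estimates:

1. the proximal step $\mathrm{Prox}_{f/\hat Q_{1x}}(\mathbf h_{1x})$;
2. the least-squares estimate $\mathbf F\hat{\mathbf x}_2$;
3. the proximal step $\mathrm{Prox}_{g/\hat Q_{1z}}(\mathbf h_{1z})$;
4. the least-squares estimate $\hat{\mathbf x}_2=(\hat Q_{2x}+\hat Q_{2z}\mathbf F^T\mathbf F)^{-1}(\hat Q_{2x}\mathbf h_{2x}+\hat Q_{2z}\mathbf F^T\mathbf h_{2z})$.

Each step receives a pair $(\mathbf h,\hat Q)$ and computes the average derivative $\chi$ of its estimate with respect to $\hat Q\mathbf h$. It passes on

$$\hat Q_{\rm out}=1/\chi-\hat Q,\qquad \hat Q_{\rm out}\mathbf h_{\rm out}=(\text{estimate})/\chi-\hat Q\mathbf h .$$

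Throughout, $Z$ is standard normal with density $\phi$, and $q(u)=\mathbb P(|Z|>u)$. Soft thresholding at level $\theta$ is denoted $\eta(\cdot\,;\theta)$.

### 2.1 The LASSO and basis pursuit

Let $\alpha<1$ and $c^2=(1-\alpha)/\alpha$. Take $\mathbf F\mathbf F^T=\mathbf I/\alpha$, labels $\mathbf y=\mathbf F\mathbf x_0+\boldsymbol\omega_0$ with noise variance $\sigma^2$, the square loss, and $f=\lambda_1\|\cdot\|_1$. With $\mathbf h=\mathbf h_{1x}$ and $\theta=\lambda_1/\hat Q_{1x}$, one iteration reads

$$\hat{\mathbf x}_1=\eta(\mathbf h;\theta),\qquad s=\frac{\|\hat{\mathbf x}_1\|_0}N,\qquad \mathbf h_{2x}=\frac{\hat{\mathbf x}_1-s\mathbf h}{1-s},$$

$$\mathbf h^+=\mathbf h_{2x}+\mathbf F^T(\mathbf y-\mathbf F\mathbf h_{2x}),\qquad \theta^+=\lambda_1+\frac{c^2\theta s}{1-s}.$$

State evolution models $\mathbf h$ as $x_0+\tau Z$. Put $\bar s=1-s$, where

$$s=\mathbb P(|x_0+\tau Z|>\theta),\qquad W=\tau^{-2}\,\mathbb E\big(\eta(x_0+\tau Z;\theta)-x_0-s\tau Z\big)^2 .$$

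The recursion on $(\theta,\tau)\in(0,\infty)^2$ is

$$\theta^+=\lambda_1+c^2\theta s/\bar s,\qquad (\tau^+)^2=\sigma^2+c^2\tau^2W/\bar s^2.\tag{2}$$

We write $u=\theta/\tau$ and $\rho=\mathbb P(x_0\ne0)\in(0,1)$. The mean squared error is $E=\mathbb E(\eta(x_0+\tau Z;\theta)-x_0)^2$.

Basis pursuit is the case $\lambda_1=\sigma=0$, obtained by letting $\lambda_1\to0$ at fixed $\theta$. In this limit the algorithm uses $\mathbf F$ only through its row space. The recursion is then the same for every rotationally invariant matrix of full row rank, including Gaussian matrices.

### 2.2 The ridge penalty

Now let $f=\frac{\lambda_2}2\|\cdot\|_2^2$, so that $\hat Q_{2x}=\lambda_2$ and $\mathbf h_{2x}=0$ at all times. Let $\lambda$ follow the limiting spectrum of $\mathbf F^T\mathbf F$. We normalize so that $\mathbb E\lambda=1$ and the teacher's field $z_0$ is standard normal.

State evolution models $\mathbf h_{1z}$ as $h=mz_0+\sqrt\Delta\,Z$. Put $V=1/\hat Q_{1z}$ and

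$$d=\big(h-\mathrm{Prox}_{Vg(\cdot,y)}(h)\big)/V,\qquad A=\mathbb E[\partial d/\partial h],\qquad B=\frac{Ah-d}{1-VA}.$$

Then $B$ models $\hat Q_{2z}\mathbf h_{2z}$, and the loss step gives

$$\hat Q=\frac A{1-VA},\qquad \hat m=\mathbb E[z_0B],\qquad\hat\chi=\mathbb EB^2-\hat m^2.\tag{3}$$

With $\nu=\lambda/(\lambda_2+\hat Q\lambda)$ and $\chi=\mathbb E\nu/\alpha$, the least-squares step gives

$$m^+=\frac{\hat m(\mathbb E[\lambda\nu]-\chi)}{1-\hat Q\chi},\qquad V^+=\frac\chi{1-\hat Q\chi},$$

$$\Delta^+=\frac{\hat\chi\,(\mathbb E\nu^2/\alpha-\chi^2)+\hat m^2(\mathbb E[\lambda\nu^2]-\mathbb E[\lambda\nu]^2)}{(1-\hat Q\chi)^2}.\tag{4}$$

These are the equations of Appendix E of [GAK] with $\hat m_{2x}=\hat\chi_{2x}=0$, in the variables $m=V\hat m_{1z}$ and $\Delta=V^2\hat\chi_{1z}$.

## 3 Main results

We start with basis pursuit. A trajectory of (2) *recovers* the signal if $E_t\to0$. Define

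$$s_\rho(u)=\rho+(1-\rho)q(u),\qquad k_\rho(u)=2(1-\rho)u\phi(u),\qquad W_\rho=s_\rho(u^2+1-s_\rho)-k_\rho,$$

$$T(u)=\frac{c\,u\,s_\rho}{\sqrt{W_\rho}},\qquad G(u)=\frac{c\sqrt{W_\rho}}{1-s_\rho}.$$

At small error, one iteration sends $u$ to $T(u)$ and multiplies $\tau$ by $G(u)$.

A *cycle* is a pair $(u,u')$ with $T(u)=u'$ and $T(u')=u$, where $u=u'$ is allowed. Its *multiplier* is $\Lambda=T'(u)T'(u')$. Its *gain* is

$$\Gamma=G(u)G(u')=c^4\,\frac{s_\rho(u)}{1-s_\rho(u)}\,\frac{s_\rho(u')}{1-s_\rho(u')}.$$

**Theorem 1 (Recovery criterion).** *Let $\lambda_1=\sigma=0$, and let $x_0$ have any law with $\mathbb P(x_0\neq0)=\rho$.*

*(a) Along every recovering trajectory, $(u_{2t},u_{2t+1})$ converges to a cycle with $\Gamma\le1$.*

*(b) If some cycle has $\Gamma<1$ and $\Lambda<1$, then a nonempty open set of initial conditions recovers.*

*(c) If every cycle with $\Gamma\le1$ has $\Lambda>1$, then the recovering initial conditions have Lebesgue measure zero.*

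Let $\rho_{\rm MP}(\alpha)$ be the supremum of the densities $\rho$ at which some law of $x_0$ is recovered from a set of initial conditions of positive measure. The threshold $\rho_{\rm DT}(\alpha)$ of basis pursuit itself solves

$$\min_{u>0}\ \{\rho(1+u^2)+(1-\rho)\,\mathbb E\,\eta(Z;u)^2\}=\alpha,\tag{5}$$

and satisfies $\rho_{\rm DT}\sim\alpha/(2\log(1/\alpha))$ as $\alpha\to0$ [DT09, DMM09]. Define $u_c$ and $\alpha_c$ by

$$\mathbb E\big[u_c^2-Z^2\ \big|\ |Z|\le u_c\big]=1,\qquad\alpha_c=1-u_c^2/2\approx0.309 .$$

**Theorem 2 (Phase diagram).**

*(a) If $\alpha>\alpha_c$, then $\rho_{\rm MP}(\alpha)=\rho_{\rm DT}(\alpha)$.*

*(b) If $\alpha<\alpha_c$, then $\rho_{\rm MP}(\alpha)<\rho_{\rm DT}(\alpha)$.*

*(c) Fix $\varepsilon\in(0,1)$. For all sufficiently small $\alpha$, and for every law of $x_0$:*

- *if $\rho\le(1-\varepsilon)\frac2\pi\alpha^3$, every initial condition recovers;*
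- *if $\rho\ge(1+\varepsilon)\frac2\pi\alpha^3$, almost no initial condition recovers.*

The next result allows noise and a positive penalty. We start from $\mathbf h=\mathbf F^T\mathbf y$ and $\hat Q_{1x}=1$, that is, from $\theta_0=\lambda_1$ and $\tau_0^2=\sigma^2+c^2\mathbb Ex_0^2$.

**Theorem 3 (The LASSO).** *There are absolute constants $\alpha_0,K,s_*>0$ such that the following holds. Let $\alpha\le\alpha_0$ and $K\alpha^3\le\rho\le\alpha$. Suppose $\mathbb Ex_0^2<\infty$ and $\mathbb P(|x_0|\ge1)\ge\rho/2$. Then for every $\sigma\ge0$, every $0<\lambda_1\le c\sqrt\rho$ and every $t\geq0$,*

$$s_{2t}\ge s_*>2\rho\ge s_{2t+1},\qquad E_t\ge\rho/6 .$$

The iterates therefore alternate forever between dense and sparse vectors. Their error stays bounded below as $\sigma,\lambda_1\to0$, even far inside the region where basis pursuit is exact.

We turn to classification. Take the hinge loss $g(z,y)=\max(0,1-yz)$ and the ridge penalty. Let $y$ be $\mathrm{sign}(z_0)$, flipped independently with probability $p<1/2$. The Ricker map is

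$$\mathcal R(v)=v\,e^{r-v},\qquad\text{where we take}\quad r=2\log\frac{1-p}{1-2p}.$$

We will see that it governs $v_t=1/m_t^2$ at large $\alpha$. Its positive fixed point loses stability at $r=2$, that is, at $p_c=(e-1)/(2e-1)\approx0.387$.

**Theorem 4 (The support vector classifier).** *Let $p\in(p_c,3/7]\cup[4/9,1/2)$. There are $\alpha_0,\lambda_0>0$ and disjoint compact intervals $I_0,I_1\subset(0,\infty)$ such that the following holds for all $\alpha\ge\alpha_0$, all $0<\lambda_2\le\lambda_0$ and every spectrum with $\mathbb E\lambda=1$.*

*(a) If $p\le3/7$, there is a nonempty open set of initial conditions from which $v_t$ alternates forever between $I_0$ and $I_1$.*

*(b) If $p\ge4/9$, then for every binary sequence $(i_t)$ without two consecutive zeros, some trajectory has $v_t\in I_{i_t}$ for all $t$. There are also periodic orbits of every minimal period.*

Proposition 1 below gives the same behavior with twice differentiable, strongly convex losses. At the level of state evolution, the lower bound on the ridge penalty in Lemma 3 of [GAK] therefore cannot be dropped.

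## 4 Numerical illustration

The table gives approximate solutions of the scalar equations of Section 3. The last column is the density at which an attracting cycle has gain one. These values are not used in any proof.

| $\alpha$ | $\rho_{\rm DT}$ | $\rho$ at which $\Gamma=1$ |
|---|---|---|
| 0.25 | 0.067 | 0.034 |
| 0.20 | 0.049 | 0.013 |
| 0.10 | 0.019 | 0.0010 |

At $\alpha=0.2$ this cycle is close to $(0.24,\,3.15)$, and the fraction of nonzero entries alternates between about $81\%$ and $1.5\%$. The failing run in Figure 5 of [GAK] also has $\alpha=0.2<\alpha_c$. That run uses the logistic loss, which our theorems do not cover.

## 5 Sketch of proof

Near exact recovery, the recursion for basis pursuit forgets the amplitudes of the signal. Let $\Psi$ be the map (2) with $\lambda_1=\sigma=0$, in the coordinates $(a,b)=(\log\tau,\log u)$.

**Lemma 1 (Small-error limit).** *The map $\Psi$ is real analytic on $\mathbb R^2$, and recovery is equivalent to $(\theta_t,\tau_t)\to0$. As $(\theta,\tau)\to0$, we have $u^+/T(u)\to1$. As $a\to-\infty$, the difference*

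$$\Psi(a,b)-\big(a+\log G(e^b),\ \log T(e^b)\big)$$

*and its first derivatives tend to zero, locally uniformly in $b$.*

*Proof.* See Appendix A. ∎

The map $T$ need not be monotone, but its dynamics are simple.

**Lemma 2 (No longer periods).** *Every periodic point of $T$ has period one or two. There are finitely many cycles, and each has $\Lambda>-1$.*

*Proof.* See Appendix B. ∎

These two lemmas give Theorem 1. The next one locates $\alpha_c$.

**Lemma 3 (The critical density).** *If $\rho>\rho_{\rm DT}$, then $G>1$ everywhere. If $\rho=\rho_{\rm DT}$, then $G\ge1$, with equality at a single point $u_\alpha$. This point is fixed by $T$, and*

$$T'(u_\alpha)=1-\frac{u_\alpha^2}{1-\alpha}=-\mathbb E\big[u_\alpha^2-Z^2\ \big|\ |Z|\le u_\alpha\big].$$

*This slope lies in $(-1,0)$ for $\alpha>\alpha_c$, and is below $-1$ for $\alpha<\alpha_c$.*

*Proof.* See Appendix C. ∎

Thus recovery near $\rho_{\rm DT}$ requires $u_t$ to settle near $u_\alpha$, and for $\alpha<\alpha_c$ that point repels. At small $\alpha$, the ratio $u_t$ instead alternates between a value close to $c\sqrt\rho$ and a value of order $c$. When $\rho\ll\alpha$, this cycle has gain close to $c^3\sqrt{\pi\rho/2}$, which gives the cubic law. Appendix C makes this precise. Appendix D proves Theorem 3 with an invariant region.

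For classification, the reduction to one dimension comes from taking $\alpha$ large.

**Lemma 4 (Reduction to the Ricker map).** *Fix $p<1/2$, a compact interval $I\subset(0,\infty)$ and $\varepsilon>0$. There are $\delta,\alpha_0,\lambda_0>0$ such that the following holds for $\alpha\ge\alpha_0$, $0<\lambda_2\le\lambda_0$ and every spectrum with $\mathbb E\lambda=1$. In the coordinates $(v,\Delta,V)$, with $m=v^{-1/2}$, the map (3)–(4) extends continuously to $I\times[0,\delta]^2$. On this set,*

$$m^+>0,\qquad|v^+-\mathcal R(v)|\le\varepsilon,\qquad 0\le\Delta^+\le\delta,\qquad 0<V^+\le\delta .$$

**Proposition 1 (Other losses).** *Let $I$ be a compact interval, and let $S:I\to I$ be a $C^1$ map with a single fixed point $m_*$, at which $S'(m_*)<1$. Take the teacher $y=z_0$. There is a loss $g(z,y)$, with $\partial_z^2g$ continuous in $z$ and bounded between positive constants, for which Lemma 4 holds in the coordinates $(m,\Delta,V)$, with its first two inequalities replaced by $|m^+-S(m)|\le\varepsilon$.*

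*Proof of Lemma 4, Proposition 1 and Theorem 4.* See Appendix E. ∎

## A Basic estimates and the small-error limit

### A.1 Estimates valid for every signal

Below, $C$ denotes an absolute constant whose value may change. We use the standard bounds

$$q\le e^{-u^2/2},\qquad uq\le2\phi\le(u+1/u)q,\qquad 2u\phi\le1-q\le\min(1,u).$$

Put $W_0(u)=\mathbb E\,\eta(Z;u)^2-q^2$, which is the value of $W$ for $x_0=0$. It is positive and continuous, and $W_0\sim2q/u^2$ as $u\to\infty$.

Let $\psi$ be $(x_0+\tau Z)/\theta$ clipped to $[-1,1]$. Then $\eta(x_0+\tau Z;\theta)-x_0=\tau(Z-u\psi)$. Stein's lemma gives $u\,\mathbb E[Z\psi]=\bar s$, so

$$W=\mathbb E(\bar sZ-u\psi)^2=\min_{\gamma}\mathbb E(\gamma Z-u\psi)^2=u^2\,\mathbb E\psi^2-\bar s^2.\tag{6}$$

Split the expectations according to whether $x_0=0$, and take $\gamma=1-q$ for the last upper bound. This gives

$$q\le s\le q+\rho,\qquad(1-\rho)(1-q)\le\bar s\le u,$$

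$$(1-\rho)W_0\le W\le\min\{u^2,\ W_0+\rho(1-q+u)^2\}.\tag{7}$$

Now replace $\psi$ by $\mathrm{sign}(x_0)$ on the event $x_0\ne0$. Since $\mathbb E[Z^2;|Z|\le u]=1-q-2u\phi$, this turns $s$ and $W$ into $s_\rho$ and $W_\rho$. Hence (6) and (7) also hold for $s_\rho$ and $W_\rho$, and in addition $W_\rho\ge\rho u^2$.

The function $W_\rho/u^2$ extends to a positive continuous function of $(u,\rho)\in[0,\infty]\times(0,1)$. Its values at $u=0$ and $u=\infty$ are $1-\frac2\pi(1-\rho)^2$ and $\rho$. So $T$ extends in the same way, with $T(\infty)=c\sqrt\rho$. In particular, the range of $T$ lies in a compact subinterval of $(0,\infty)$, locally uniformly in $\rho$.

### A.2 Proof of Lemma 1

We have $|\eta-x_0|\le\theta+\tau|Z|$, so $(\theta,\tau)\to0$ implies $E\to0$. Conversely, for $0<\delta<|x|$,

$$\mathbb P\big(|\eta(x+\tau Z;\theta)-x|\le\delta\big)=\mathbb P(|\tau Z-\theta|\le\delta).$$

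If $E\to0$, this probability tends to one for every small $\delta$, which forces $(\theta,\tau)\to0$.

By (6), the map $\Psi$ is determined by

$$\bar s=u\int_{-1}^1\mathbb E\,\phi(uw-x_0/\tau)\,dw,\qquad1-\mathbb E\psi^2=u\int_{-1}^1(1-w^2)\,\mathbb E\,\phi(uw-x_0/\tau)\,dw .$$

For complex $(u,\tau)$ near a positive pair, the integrands are bounded uniformly in $x_0\in\mathbb R$. Both quantities are therefore analytic, and so is $\Psi$.

Given $x_0=x$, each of the two expressions is at most $\mathbb P(|x+\tau Z|\le\theta)\le1-q(u)$. For $x\neq0$, the ratio of this probability to $1-q(u)$ tends to zero as $(\theta,\tau)\to0$. Indeed, with $\xi=(|x|-\theta)/\tau$, the ratio is at most $q(\xi)/(1-q(1))$ for $u\ge1$, and at most $\phi(\xi)/\phi(1)$ for $u\le1$.

By dominated convergence, the contributions of $x_0\ne0$ to $\bar s$, $\bar s/u$ and $1-\mathbb E\psi^2$ vanish uniformly in $u$. Since $s_\rho$ and $W_\rho/u^2$ are bounded below, $u^+=cus/\sqrt W$ satisfies $u^+/T(u)\to1$.

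Finally, apply $\tau\partial_\tau$ or $u\partial_u$ to the integrands. The results are bounded, and tend to zero as $|x_0|/\tau\to\infty$, locally uniformly in $u$. Dominated convergence gives the last assertion. ∎

## B The recovery criterion

In Appendices B, C.1 and C.2, the symbols $s,\bar s,k,W$ stand for $s_\rho,1-s_\rho,k_\rho,W_\rho$. Note that $\bar s-k=(1-\rho)\mathbb E[Z^2;|Z|\le u]>0$.

From $us'=-k$ and $uk'=(1-u^2)k$ we get $uW'=2(su^2-k\bar s)$. Hence

$$\ell(u):=\frac{uT'}T=\frac{s(\bar s-k)}W-\frac ks,\qquad\frac{uG'}G=\frac{(\bar s-k)(su^2-k)}{W\bar s}.\tag{8}$$

On a cycle, $\Lambda=\ell(u)\ell(u')$.

### B.1 Proof of Lemma 2

Put $\kappa=k/s$, $R=T/c$ and

$$j(u)=\frac{\bar s-k}{ku^2}=\int_0^1w^2e^{u^2(1-w^2)/2}\,dw .$$

Then (8) reads $\ell=\kappa(R^2j-1)$. At a zero of $R^2j-1$ we have $R'=0$, so $(R^2j)'=R^2j'>0$. Thus $\ell$ has at most one zero, where it passes from negative to positive.

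For every $u$,

$$-\ell(u)\le\kappa\le2u\phi/q\le1+u^2.$$

Suppose now that $\ell(u)>0$. Then $R$ increases on $[u,\infty)$, so $R(u)^2<\rho\le s$. It follows that $j(u)>1$, and hence $u>1$, because $j(1)\le\sqrt e/3$. Also

$$\kappa<\kappa R^2j=\frac{(\bar s-k)R^2}{su^2}<1 .$$

Using $W=s(u^2+\bar s-\kappa)$ and $\kappa<1<u^2$, we obtain

$$\ell(u)\le\frac{\bar s}{u^2-\kappa+\bar s}-\kappa\le\frac1{u^2+1-\kappa}-\kappa\le\frac1{1+u^2}.$$

If $\ell(u)<0<\ell(u')$, then $u<u'$, and therefore

$$\ell(u)\ell(u')\ge-\frac{1+u^2}{1+u'^2}>-1 .$$

So in the coordinate $\log u$, the map $T\circ T$ has derivative greater than $-1$ everywhere. By the mean value theorem, it cannot exchange two distinct points. Thus $T$ has no point of period four. By Sharkovskii's theorem, it has no period other than one or two.

Finally, $T\circ T$ is analytic and its range lies in a compact subinterval of $(0,\infty)$. It therefore has finitely many fixed points. ∎

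### B.2 Proof of Theorem 1

We use the theorem of [BF83]: *if the periodic points of a continuous self-map $T$ of a compact interval form a closed set, then every chain recurrent point is periodic.* A point is chain recurrent if, for every $\varepsilon>0$, it starts and ends a nontrivial finite sequence with $|u_{i+1}-T(u_i)|<\varepsilon$.

**(a)** Along a recovering trajectory, Lemma 1 gives $u_{t+1}-T(u_t)\to0$. Every limit point of $(u_t)$ is then chain recurrent. By Lemma 2 and [BF83], it belongs to the finite set of fixed points of $T\circ T$.

Hence $u_{2t+2}-u_{2t}\to0$. The limit set of $(u_{2t})$ is thus connected and finite, so $(u_{2t},u_{2t+1})$ converges to a cycle. Since $\tau_{2t+2}/\tau_{2t}\to\Gamma$ and $\tau_t\to0$, we have $\Gamma\le1$.

For the other two parts, fix a cycle $(e^{b_*},T(e^{b_*}))$ and put

$$U=\{a\le a_0,\ |b-b_*|\le\delta\}.$$

**(b)** Here $|\Lambda|<1$, by Lemma 2. For small $\delta$, the map $T\circ T$ sends the interval $|\log u-b_*|\le\delta$ into its interior, and $G\cdot(G\circ T)<1$ on that interval. By Lemma 1, for $a_0$ sufficiently negative, $\Psi^2$ maps $U$ into itself and decreases $a$ by at least a fixed amount. Every point of $U$ recovers.

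**(c)** Suppose $\Lambda>1$. For small $\delta$ and sufficiently negative $a_0$, the Jacobian of $\Psi^2$ on $U$ is as close as we wish to

$$\begin{pmatrix}1&\beta\\0&\Lambda\end{pmatrix}$$

for some constant $\beta$. Choose $L$ with $L(\Lambda-1)>|\beta|$. Since $U$ is convex, $\Psi^2$ then preserves the condition $|a-\tilde a|\le L|b-\tilde b|$ on pairs of points of $U$. For such pairs, it multiplies $|b-\tilde b|$ by at least a fixed factor greater than one.

Consequently, each line $a=\text{const}$ contains at most one point whose $\Psi^2$-orbit stays in $U$. These points form a closed set, which is null by Fubini's theorem.

The Jacobian determinant of $\Psi^2$ is analytic and nonzero on $U$, so it is nonzero almost everywhere. Preimages of null sets under $\Psi^2$ are therefore null. By (a), every recovering initial condition lies in an iterated preimage of one of finitely many such null sets. ∎

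## C The phase diagram

### C.1 Proof of Lemma 3 and of Theorem 2(a,b)

The function $(su^2-k)/u=us-2(1-\rho)\phi$ has derivative $s\geq\rho$ and is negative at zero. So it has a single zero $u_*$. By (8), $u_*$ is the unique minimizer of $G$. At this point $W=s\bar s$ and $G^2=c^2s/\bar s$.

The expression minimized in (5) equals $W+s^2=s(1+u^2)-k$, and its derivative is $2(su^2-k)/u$. Its minimum is therefore $s(u_*)$. This minimum is strictly increasing in $\rho$, because $1+u^2>\mathbb E\,\eta(Z;u)^2$. Hence $\min G>1$ for $\rho>\rho_{\rm DT}$, and $\min G=1$ for $\rho=\rho_{\rm DT}$.

At $\rho=\rho_{\rm DT}$, write $u_\alpha=u_*$. There $s=\alpha$ and $k=\alpha u_\alpha^2$. The identity $TG=uc^2s/\bar s$ gives $T(u_\alpha)=u_\alpha$, and (8) gives

$$T'(u_\alpha)=1-k/\bar s-u_\alpha^2 .$$

Both formulas for the slope follow, since $1-k/\bar s=\mathbb E[Z^2\mid|Z|\le u]$.

The identity $k/\bar s=2u\phi/(1-q)$ shows that $u_\alpha$ solves

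$$\frac{u(1-q(u))}{2\phi(u)}=c^2 .$$

So $u_\alpha$ decreases from $\infty$ to $0$ as $\alpha$ increases from $0$ to $1$. Given $|Z|\le u$, the variable $Z/u$ has density proportional to $e^{-u^2w^2/2}$ on $[-1,1]$, and its second moment decreases in $u$. Thus $\mathbb E[u^2-Z^2\mid|Z|\le u]$ increases strictly from $0$ to $\infty$. The slope equals $-1$ exactly when $u_\alpha=u_c$, and then $\alpha=1-u_c^2/2$. This proves Lemma 3.

For $\rho>\rho_{\rm DT}$, every cycle has $\Gamma>1$. By Theorem 1(a), $\rho_{\rm MP}\le\rho_{\rm DT}$.

Let $\alpha>\alpha_c$. By the implicit function theorem, $u_\alpha$ continues to a fixed point with $\Lambda<1$ for $\rho$ near $\rho_{\rm DT}$. At $(u_\alpha,\rho_{\rm DT})$ we have $\partial_uG=0$. We also have $\partial_\rho G>0$, because $G^2=c^2(u^2\mathbb E\psi^2/\bar s^2-1)$, where $\mathbb E\psi^2$ increases with $\rho$ and $\partial_\rho\bar s<0$. So $\Gamma<1$ for $\rho$ slightly below $\rho_{\rm DT}$, and Theorem 1(b) proves (a).

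Let $\alpha<\alpha_c$. At $\rho_{\rm DT}$, the only cycle with $\Gamma\le1$ is $(u_\alpha,u_\alpha)$, and it has $\Lambda>1$. Cycles stay in a compact set as $\rho$ varies near $\rho_{\rm DT}$. By continuity, for all $\rho$ in a neighborhood of $\rho_{\rm DT}$, no cycle has both $\Gamma\le1$ and $\Lambda\le1$. Theorem 1(c) proves (b). ∎

### C.2 Theorem 2(c): failure above the cubic threshold

Since $\rho_{\rm DT}\le\alpha$, we may assume $(1+\varepsilon)\frac2\pi\alpha^3\le\rho\le\alpha$. All limits are as $\alpha\to0$, uniformly in this range. By Theorem 1(c), it suffices to rule out a cycle $(u,u')$ with $\Lambda\le1$ and $\Gamma\le1$.

Fix a large absolute constant $K_1$. If $u\ge K_1$ and $q(u)\ge K_1\rho$, then

$$\frac ks\ge\frac{(1-\rho)u^2q}{q+\rho}\ge0.9u^2,\qquad\frac sW\le\frac{q+\rho}{(1-\rho)W_0}\le0.6u^2,$$

so $\ell(u)<-1$. If instead $q(u)<K_1\rho$, then $W\ge\rho u^2$ gives

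$$T(u)\le(K_1+1)c\sqrt\rho\le K_1+1 .$$

A cycle with $\Lambda\le1$ therefore contains a point $u\le K_1+1$.

Since $W\le u^2$, its other point satisfies $u'\ge c\,q(K_1+1)$. Hence $q(u')$ and $W_0(u')$ are $o(\rho)$. By (7) and $W\geq\rho u^2$, we get $s(u')\sim\rho$ and $W(u')\sim\rho u'^2$. Thus

$$u=T(u')\sim c\sqrt\rho,\qquad\Gamma\sim c^3\sqrt\rho\ \frac{u\,s(u)}{\bar s(u)} .$$

The last fraction is at least $q(K_1+1)$. So $\Gamma\le1$ forces $\rho=O(\alpha^3)$, and hence $u\to0$. The fraction then tends to $\sqrt{\pi/2}$. We obtain $\rho\le(2/\pi+o(1))\alpha^3$, a contradiction. ∎

### C.3 Theorem 2(c): recovery below the cubic threshold

We return to the exact recursion, with $\rho\le(1-\varepsilon)\frac2\pi\alpha^3$. All estimates are uniform in the state and in the law of $x_0$. We have $c\sqrt\rho\le\alpha$, and (7) gives

$$\tau^+\le\frac c{\bar s}\Big(\tau\sqrt{W_0}+\sqrt\rho\,(\tau+\theta)\Big),\qquad\theta^+\le\frac{(q+\rho)\theta}{\alpha\bar s}.\tag{9}$$

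We show that $\mathcal L=\tau+10\alpha\theta$ contracts within one or two steps.

**Case 1: $q(u)\le\alpha/10$.** Then $\bar s\to1$ and $c^2W_0\to0$. By (9),

$$\mathcal L^+\le o(\tau)+(2+o(1))\alpha\theta\le\mathcal L/2 .$$

**Case 2: $q(u)>\alpha/10$.** Then $u^2\le2\log(10/\alpha)$. The Gaussian bounds give $uq/(1-q)\le\sqrt{\pi/2}$. By (7), $W\le C\min(1,u^2)$ and $\bar s\ge\min(1,u)/C$. Therefore

$$\theta^+\le\big(\sqrt{\pi/2}+o(1)\big)c^2\tau,\qquad\tau^+\le Cc\tau,\qquad(u^+)^2=\frac{c^2u^2s^2}W\ge\frac{c^2u^2q^2}{W_0+4\rho u^2}.$$

If $u\le1$, the last expression is at least $c^2/C$. If $u\ge1$, its denominator is at most $Cq/u^2$, so it is at least $c^2u^4q/C$. For $q\ge\sqrt\alpha$, this is at least $\alpha^{-1/2}/C$. For $\alpha/10<q<\sqrt\alpha$, we have $u^2\ge\frac12\log(1/\alpha)$, so it is at least $\log^2(1/\alpha)/C$.

In every case, $q(u^+)$ and $W_0(u^+)$ are at most $\alpha^{10}$ for small $\alpha$. A second application of (9) gives $\theta^{++}\le C\alpha\tau$ and

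$$\tau^{++}\le\big(c^3\sqrt{\pi\rho/2}+o(1)\big)\tau\le\big(\sqrt{1-\varepsilon}+o(1)\big)\tau .$$

Thus $\mathcal L^{++}\le(\sqrt{1-\varepsilon}+o(1))\mathcal L$, while $\mathcal L^+\le Cc\,\mathcal L$.

Together, the two cases give $\mathcal L_t\to0$ geometrically. ∎

## D Proof of Theorem 3

Consider the region

$$\mathcal A=\{u\le11,\ \ \tau\ge\max(\sigma,\,c\sqrt\rho/3)\}.$$

It contains the initial condition, since $\tau_0^2\ge\sigma^2+c^2\rho/2$. We show that two iterations map $\mathcal A$ into itself. Quantities after one iteration carry the superscript $+$.

**First iteration.** On $\mathcal A$, (7) gives $s\ge s_*:=q(11)$, $u/C\le\bar s\le u$ and $W\le u^2$. Hence

$$\theta^+\ge s_*c^2\tau,\qquad\tau^+\le Cc\tau,\qquad u^+\ge c/C .$$

For $K$ large, the first bound gives $\theta^+\ge s_*c^3\sqrt\rho/3\ge2$. For $\alpha_0$ small, the third gives $u^+\ge2$ and $s^+\le\rho+q(u^+)\le2\rho<s_*$.

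**Second iteration, noise level.** The event $\{|x_0|\ge1,\ 0\le Z\,\mathrm{sign}(x_0)\le1\}$ has probability at least $\rho/6$. On this event, $\theta^+-\tau^+\ge1$ implies

$$\mathrm{sign}(x_0)\,\big(\eta(x_0+\tau^+Z;\theta^+)-x_0\big)\le-1 .$$

Subtracting $s^+\tau^+Z$ inside the parentheses preserves the inequality. Therefore $E^+\ge\rho/6$ and $(\tau^+)^2W^+\ge\rho/6$. It follows that $\tau^{++}\ge\max(\sigma,c\sqrt\rho/3)$.

**Second iteration, threshold.** By (2),

$$u^{++}\le\lambda_1/\tau^{++}+cR\le3+cR,\qquad\text{where }R=u^+s^+/\sqrt{W^+}.$$

Restrict the first expectation in (6) to the event $\{|\psi|=1,\ |Z|\le3u^+/4\}$. This gives

$$W^+\ge\frac{(u^+)^2}{16}\big(s^+-q(3u^+/4)\big).$$

If $s^+\ge2q(3u^+/4)$, then $R^2\le32s^+\le64\rho$. Otherwise, $W^+\ge W_0(u^+)/2$ gives

$$R^2\le C(u^+)^5e^{-(u^+)^2/16}\le\rho$$

for $\alpha_0$ small. In both cases $cR\le8c\sqrt\rho\le8$, so $u^{++}\le11$.

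The trajectory thus lies in $\mathcal A$ at all even times. At those times,

$$E\ge(1-\rho)\tau^2\,\mathbb E\,\eta(Z;11)^2\ge c^2\rho/C\ge\rho/6 .\qquad∎$$

## E The support vector classifier

### E.1 Proof of Lemma 4

For the hinge loss, $-yd$ equals $(1-yh)/V$ clipped to $[0,1]$, and

$$A=\mathbb P(1-V<yh<1)/V .$$

The variable $w=yz_0$ has density $2(1-p)\phi$ on $(0,\infty)$ and $2p\phi$ on $(-\infty,0)$. We have $yh=mw+\sqrt\Delta\,yZ$, where $yZ$ is standard normal and independent of $w$. So the density of $yh$ near $1$ is jointly continuous in its argument, in $m>0$ and in $\Delta\ge0$. By dominated convergence, the quantities (3) extend continuously to $V=0$.

At $\Delta=V=0$, with $u=1/m$, they satisfy

$$\hat Q=2(1-p)u\phi(u),\qquad\hat m=m\hat Q+\mathbb E[w;\,w<u]=2(1-2p)\phi(0).$$

Both are positive, and

$$\Big(\frac{\hat Q}{\hat m}\Big)^2=\Big(\frac{1-p}{1-2p}\Big)^2u^2e^{-u^2}=\mathcal R(v).$$

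The step (3) does not involve $\alpha$, $\lambda_2$ or the spectrum. Choose $\delta$ so that, on $I\times[0,\delta]^2$, the quantities $1-VA$, $\hat Q$ and $\hat m$ are positive and $(\hat Q/\hat m)^2$ is within $\varepsilon/2$ of $\mathcal R(v)$.

In (4), we have $0\le\nu\le1/\hat Q$ and $\lambda(1/\hat Q-\nu)\le\lambda_2/\hat Q^2$. Since $\mathbb E\lambda=1$, it follows that

$$0<\chi\le\frac1{\alpha\hat Q},\qquad\Big|\mathbb E[\lambda\nu]-\frac1{\hat Q}\Big|\le\frac{\lambda_2}{\hat Q^2},\qquad0\le\mathbb E[\lambda\nu^2]-\mathbb E[\lambda\nu]^2\le\frac{\lambda_2}{\hat Q^3}.$$

Also $0\le\mathbb E\nu^2/\alpha-\chi^2\le1/(\alpha\hat Q^2)$ for $\alpha\ge1$. Thus $(m^+,\Delta^+,V^+)\to(\hat m/\hat Q,0,0)$ as $\alpha\to\infty$ and $\lambda_2\to0$. The convergence is uniform in the state and in the spectrum. ∎

### E.2 Proof of Theorem 4

The map $\mathcal R$ increases on $(0,1]$ and decreases on $[1,\infty)$. It fixes $r$, where its slope is $1-r$. Put

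$$v_*=\mathcal R^2(1)=\exp(2r-1-e^{r-1}),$$

which decreases in $r$ for $r\ge2$.

**(a)** Here $2<r\le2\log4$. We first check that $\mathcal R(v_*)>r$, that is, $v_*e^{-v_*}>re^{-r}$.

- For $r\le2.6$, we have $v_*\in[0.47,1.33]$, so $v_*e^{-v_*}>0.29>2e^{-2}$.
- For $r\ge2.6$, we have $v_*\in[0.26,0.48]$, so $v_*e^{-v_*}>0.2>2.6\,e^{-2.6}$.

For small $\zeta>0$, put

$$I_1=[r+\zeta,\ \mathcal R(1)+\zeta],\qquad I_0=[\mathcal R(\mathcal R(1)+\zeta)-\zeta,\ r-\zeta].$$

Since $\mathcal R'(r)<-1$ and $\mathcal R(v_*)>r$, the map $\mathcal R$ sends each interval into the interior of the other. By Lemma 4, state evolution sends each of the boxes $I_i\times[0,\delta]^2$ into the other.

**(b)** Here $r\ge2\log5$, so $e^{r-1}>3r-1$. This gives $v_*<1$ and $\mathcal R(v_*)\le e^rv_*<1$. Choose, in order:

- $v_3$ slightly below $\mathcal R(1)$, with $\mathcal R(v_3)<1$ and $\mathcal R^2(v_3)<1$;
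- $v_2$ slightly above $1$, with $\mathcal R(v_2)>v_3$;
- $v_1<1$ slightly above $\mathcal R(v_3)$, with $\mathcal R(v_1)<1$.

Put $I_0=[v_1,1]$ and $I_1=[v_2,v_3]$. For every $(i,j)\ne(0,0)$, the map $\mathcal R$ sends the two endpoints of $I_i$ strictly to opposite sides of $I_j$. By Lemma 4, $v^+$ does the same on the corresponding faces of $\mathcal B_i=I_i\times[0,\delta]^2$.

Let $i_0,\dots,i_{n-1}$ be a cyclic word with no two adjacent zeros. We solve $P_t^+=P_{t+1}$ for $(P_t)\in\prod_t\mathcal B_{i_t}$, with indices modulo $n$. The function $v_t^+-v_{t+1}$ has opposite signs on the two faces where $v_t$ is an endpoint. The function $\Delta_t^+-\Delta_{t+1}$ is nonnegative where $\Delta_{t+1}=0$ and nonpositive where $\Delta_{t+1}=\delta$. The same holds for $V$.

The Poincaré–Miranda theorem now gives a periodic orbit following the word. It has $V_t>0$, by Lemma 4. The words $1$ and $01^{n-1}$ give every minimal period.

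Any finite word without consecutive zeros becomes an admissible cyclic word when a $1$ is appended. So for an admissible infinite sequence, the initial points following its first $n$ symbols form nested nonempty compact sets. A point of their intersection follows the whole sequence. To ensure $V_0>0$, prepend a $1$ and discard the first iterate. ∎

### E.3 Proof of Proposition 1

The function $H(m)=(m-m_*)/(m-S(m))$ extends to a positive continuous function on $I$. Extend it by constants to $\mathbb R$.

Partition the values of $y$ into $Y_1=\{|y|<\zeta\}$, $Y_2=\{|y|>1/\zeta\}$ and the remainder $Y_3$. Put $p_i=\mathbb P(Y_i)$ and $n_i=\mathbb E[y^2;Y_i]$. For small $\zeta$,

$$n_1/p_1<\inf(1/H)\le\sup(1/H)<n_2/p_2 .$$

Take $w_3$ to be a small positive constant. The system

$$\sum_ip_iw_i(m)=H(m),\qquad\sum_in_iw_i(m)=1$$

then has a continuous solution $(w_1,w_2)$ bounded between positive constants.

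Define $g_i$ by $g_i''=w_i$ and $g_i(m_*)=g_i'(m_*)=0$. Set $g(z,y)=y^2g_i(z/y)$ for nonzero $y\in Y_i$, and $g(z,0)=z^2/2$. For $y\neq0$ we have $\partial_z^2g=w_i(z/y)$, so $g$ has the required regularity.

In (3), we have $d=\partial_zg$ and $A=\mathbb E[\partial_z^2g/(1+V\partial_z^2g)]$, both evaluated at the proximal point. By dominated convergence, (3) extends continuously to $V=0$. At $\Delta=V=0$,

$$\hat Q=H(m),\qquad\hat m=mH(m)-\sum_in_ig_i'(m)=mH(m)-(m-m_*).$$

Hence $\hat m/\hat Q=S(m)$. The estimates on (4) in Appendix E.1 complete the proof. ∎
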